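# Optimal Posterior Sampling with Independent Priors: No Quadratic Burn-in in Time-Homogeneous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian regret of unmodified posterior sampling for reinforcement learning (PSRL) in episodic MDPs whose transitions are the same at every step. For every prior under which the state-action pairs are independent, we prove a bound of $\tilde O(H\sqrt{SAK}+H^2SA)$ over $K$ episodes. The first term is the rate conjectured by Osband and Van Roy, and it cannot be improved. The second is linear in $S$, whereas the earlier bounds we know with this first term all contain an $S^2A$ term. We also prove $\tilde O(H^{5/4}\sqrt{SAK})$ for every $K$. A mixture of $m$ independent priors costs only logarithmic factors in $m$.

The proof carries the *singleton absorbing MDP* of Yin and Wang from offline data to adaptively collected data. The same approach gives optimal Bayesian regret with no burn-in in time-inhomogeneous and average-reward MDPs.

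## 1 Introduction

Posterior sampling (Thompson, 1933; Strens, 2000) is among the simplest exploration rules for an unknown Markov decision process (MDP). Before each episode, the learner draws one MDP from its posterior and acts optimally for it. The method needs no bonuses or confidence sets. In tabular problems, the standard prior treats different state-action pairs as independent.

Its theory lags behind that of optimistic algorithms. For time-homogeneous MDPs with $S$ states, $A$ actions and horizon $H$, Osband et al. (2013) proved Bayesian regret $\tilde O(H^{3/2}S\sqrt{AK})$. Osband and Van Roy (2017) conjectured that, for independent Dirichlet priors, the right rate is $\tilde O(\sqrt{HSAT})$ with $T=HK$, that is, $\tilde O(H\sqrt{SAK})$.

The difficulty is visible in the standard regret identity. Let $P$ be the true model, $P^k$ the sample for episode $k$, and $V^k$ its optimal value. Then

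$$
\mathrm{BR}(K)=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\big(P^k-P\big)_{s^k_h,a^k_h}\big(r+V^k_{h+1}\big). \tag{1}
$$

The function $V^k_{h+1}$ depends on the observations made at the very pair where it is evaluated. Bounding (1) uniformly over all functions loses a factor $\sqrt S$. The usual refinement moves this loss into a term of order $S^2A$, which dominates until $K$ is of order $S^3A$. We ask:

> *Does PSRL attain the optimal rate in time-homogeneous MDPs after a number of episodes that is only linear in $S$?*

We show that it does, for every independent prior.

### 1.1 Related works

**Posterior sampling.** Osband and Van Roy (2017) gave a bound with $\sqrt S$ dependence for Dirichlet priors that are also independent across time steps. Agrawal and Jia (2017) claimed $\sqrt S$ dependence for an optimistic variant in average-reward MDPs, but Qian et al. (2020) refuted the concentration inequality behind that claim. Ouyang et al. (2017) and Xu et al. (2024) give Bayesian bounds for continuing problems that are linear in $S$.

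The closest work is Goo and Hong (2026). They prove that PSRL has leading-order Bayesian regret $\tilde O(H^{3/2}\sqrt{SAK})$ in time-inhomogeneous MDPs under arbitrary priors. Like them, we compare the sampled and true transitions through the empirical one. Their priors are more general than ours. Our results concern the smaller time-homogeneous rate and the terms beyond leading order.

**Burn-in of optimistic algorithms.** Following Azar et al. (2017), Zhang et al. (2021) obtained worst-case regret $\tilde O(H\sqrt{SAK}+HS^2A)$ in time-homogeneous MDPs. Zhang et al. (2024) removed the burn-in for time-inhomogeneous MDPs. Applied to a time-homogeneous MDP, their bound loses a factor $\sqrt H$.

**Absorbing MDPs.** With a generative model, Agarwal et al. (2020) decouple an empirical transition from the empirical value. They make one state absorbing and cover its possible values by a net. With a finite horizon this net is $H$-dimensional, which costs a factor $H$ in sample complexity (Cui and Yang, 2020). Yin and Wang (2021) replace the net by a single absorbing MDP pinned at the population value, and then feed their error bound back into itself. We use both ideas. Their analysis is offline, and its remainder term grows with $S$.

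### 1.2 Our contribution

**Optimal regret with a burn-in linear in $S$.** Theorem 4.1 gives $\tilde O(H\sqrt{SAK}+H^2SA)$, which matches the lower bound up to logarithms once $K\ge H^2SA$. It also gives $\tilde O(H^{5/4}\sqrt{SAK})$ for all $K$. The prior on each pair is arbitrary and need not be conjugate or have a density.

**Singleton absorbing MDPs under adaptive exploration.** Online, the amount of data at other states depends on what was seen at $(s,a)$. Deleting $(s,a)$ from the empirical model therefore does not give independence. The posterior, however, still factorizes. If we insert the true transition at $(s,a)$ into the sampled MDP, the result is again a posterior sample. We pin the singleton at the value of this hybrid. We then bound the remainder by chaining over monotone sequences, which removes $S$ from it.

**New settings.** We obtain $\tilde O(H^{3/2}\sqrt{SAK})$ for every $K$ in time-inhomogeneous MDPs (Theorem 5.1). In average-reward MDPs with bias span $B$, we obtain $\tilde O(\sqrt{BSAT})$ for every $T$ (Theorem 5.2).

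**Significance.** An MDP has $S^2A$ transition parameters. When $S$ is large, PSRL with its customary priors is already optimal long before these parameters can be estimated.

## 2 Problem setup

**Episodic time-homogeneous MDPs.** We call a state-action pair $j=(s,a)$ a *row*. An outcome consists of a reward and a next state, and lies in a finite set $\mathcal Y\subset[0,1]\times\mathcal S$. No bound depends on $|\mathcal Y|$. An MDP $M$ assigns a distribution $M_j$ on $\mathcal Y$ to each row, so rewards are also unknown.

Let $r:\mathcal Y\to[0,1]$ be the reward coordinate. We view functions of the state as functions of the outcome. For a distribution $p$, we write $pf$ and $\sigma_p(f)$ for the mean and standard deviation of $f$. The optimal values satisfy

$$
V^M_{H+1}=0,\qquad V^M_h(s)=\max_a M_{s,a}\big(r+V^M_{h+1}\big).
$$

Initial states are drawn independently from a known distribution.

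**PSRL.** The true MDP $P$ is drawn from a known prior. Let $\mathcal D_k$ be the history before episode $k$, and let $n_k(j)$ count its visits to row $j$. PSRL draws $P^k$ from the posterior given $\mathcal D_k$ and follows a deterministic greedy policy for $V^{P^k}$, with any tie-breaking rule. On histories of prior probability zero it acts in some fixed way. With $R^k_h$ the realized rewards, the Bayesian regret is

$$
\mathrm{BR}(K)=\mathbb E\sum_{k=1}^K\Big[V^P_1(s_1^k)-\sum_{h=1}^HR^k_h\Big].
$$

**Assumption 2.1 (Independent priors and their mixtures).** The prior has the form $\sum_{\theta=1}^m w_\theta\bigotimes_j\Pi_{\theta,j}$. Here $w$ is a probability vector, and each $\Pi_{\theta,j}$ is an arbitrary prior for row $j$.

The case $m=1$ is an independent prior. Larger $m$ allows a finite hyperparameter shared by all rows.

Throughout, $\iota=\log(3mSAHK)$, and $\lesssim$ hides universal constants.

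| Result | Algorithm | Transitions | Guarantee | Regret, up to logarithms |
|---|---|---|---|---|
| Osband et al. (2013) | PSRL | homogeneous | any prior | $H^{3/2}S\sqrt{AK}$ |
| Goo and Hong (2026) | PSRL | inhomogeneous | any prior | $H^{3/2}\sqrt{SAK}$, to leading order |
| Zhang et al. (2021) | optimistic | homogeneous | worst case | $H\sqrt{SAK}+HS^2A$ |
| Zhang et al. (2024) | optimistic | inhomogeneous | worst case | $H^{3/2}\sqrt{SAK}$ |
| **Theorem 4.1** | PSRL | homogeneous | Assumption 2.1 | $H\sqrt{SAK}+H^2SA$, and $H^{5/4}\sqrt{SAK}$ |
| **Theorem 5.1** | PSRL | inhomogeneous | Assumption 2.1 | $H^{3/2}\sqrt{SAK}$, for every $K$ |

## 3 Statistical hardness under independent priors

Independence does not lower the optimal rate. The following adaptation of the bandit lower bound is routine, and we include it as a benchmark.

**Proposition 3.1.** Let $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge SA$. There is an independent prior under which every algorithm has $\mathrm{BR}(K)\gtrsim H\sqrt{SAK}$.

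*Proof.* Take two absorbing states with rewards $1$ and $0$, and start uniformly in one of the other $S-2$ states. Put $n=\lfloor K/(S-2)\rfloor\ge A$ and $\epsilon=\frac14\sqrt{A/n}$. At a start state $s$, action $a$ gives no reward. It reaches the rewarding state with probability $\frac12+\epsilon\xi_{s,a}$, and the other absorbing state otherwise. The $\xi_{s,a}$ are independent Bernoulli$(1/A)$ variables. The regret is $H-1$ times the sum of the nonnegative bandit pseudo-regrets at the start states.

Fix $s$. With probability at least $1/e$, exactly one action has $\xi_{s,a}=1$. Independently, with probability at least $1/2$, the state $s$ starts at least $n$ episodes. Given both events, the good action is uniform and independent of the other states' parameters. For this bandit instance, every algorithm has expected pseudo-regret $\gtrsim\sqrt{An}$ over $n$ pulls (Auer et al., 2002, proof of Theorem 5.1). Summing over $s$ proves the claim. ∎

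## 4 Optimal Bayesian regret via the singleton absorbing MDP

### 4.1 Main results

**Theorem 4.1 (Time-homogeneous PSRL).** Under Assumption 2.1, for every $K\ge1$,

$$
\mathrm{BR}(K)\lesssim \iota H\sqrt{SAK}+\iota^3H^2SA
\qquad\text{and}\qquad
\mathrm{BR}(K)\lesssim \iota^{3/2}H^{5/4}\sqrt{SAK}.
$$

By Proposition 3.1, the dependence on $S$, $A$ and $K$ is optimal up to logarithms for all $K\ge SA$. The dependence on $H$ is also optimal for $K\ge H^2SA$. For $SA<K<H^2SA$, a gap of at most $H^{1/4}$ remains. Dividing the first bound by $K$ gives a sample complexity.

**Corollary 4.2.** For every $\epsilon\in(0,1]$, after $K=\tilde O(H^2SA/\epsilon^2)$ episodes, a uniformly chosen one of the $K$ policies played by PSRL has expected suboptimality at most $\epsilon$.

The rest of this section explains the argument. Full proofs are in Appendix A.

### 4.2 The hybrid MDP

Fix an episode $k$ and a row $j=(s,a)$, and write $P'=P^k$. The *hybrid* $P^\circ$ takes row $j$ from the truth and all other rows from the sample:

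$$
P^\circ_j=P_j,\qquad P^\circ_i=P'_i\quad(i\ne j).
$$

When $m=1$, the pair $(P^\circ,\mathcal D_k)$ has the same law as $(P,\mathcal D_k)$. We may then reason as though the data had been generated by the hybrid. For mixtures the laws differ, but rare events remain rare. Let $\mathbb P_M$ denote the law of the history when the algorithm runs in a fixed MDP $M$.

**Lemma 4.3.** Let $\mathcal B$ be a set of MDP–history pairs with $\mathbb P_M[(M,\mathcal D_k)\in\mathcal B]\le\delta$ for every $M$. Then

$$
\mathbb P[(P',\mathcal D_k)\in\mathcal B]\le\delta,\qquad \mathbb P[(P^\circ,\mathcal D_k)\in\mathcal B]\le m\sqrt\delta .
$$

### 4.3 Singleton absorbing MDP for a posterior sample

Lemma 4.3 lets us treat the rows other than $j$ as fixed. It remains to handle the dependence of $V^{P'}$ on $P'_j$.

**Absorbing MDPs.** Let $\mathcal Z$ be the set of sequences $z_1\ge\dots\ge z_{H+1}=0$ with $z_h\le H+1-h$. Given $M$ and $z\in\mathcal Z$, make $s$ absorbing with reward $z_h-z_{h+1}$ at step $h$. The optimal values of this MDP are $W^z_{H+1}=0$ and

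$$
W^z_h(s)=z_h,\qquad W^z_h(x)=\max_b M_{x,b}\big(r+W^z_{h+1}\big)\quad(x\neq s).
$$

They do not involve the rows at $s$. Hence $P'$ and $P^\circ$ have the same family $\{W^z\}$.

**Lemma 4.4.** For every $M$:

1. The sequence $z=(V^M_h(s))_h$ lies in $\mathcal Z$, and $W^z=V^M$.
2. For $z,\tilde z\in\mathcal Z$, we have $0\le W^z_h\le H$ and $\|W^z_h-W^{\tilde z}_h\|_\infty\le\|z-\tilde z\|_\infty$.
3. For every integer $i\ge0$, the set $\mathcal Z$ splits into at most $(H+1)^{2^i}$ parts of sup-norm diameter at most $2^{-i}H$.

Part 1 is due to Yin and Wang (2021). They use monotonicity to show that the absorbing rewards are nonnegative. Here it also supplies the entropy bound in part 3.

**Definition 4.5 (Singleton absorbing MDP of the hybrid).** This is the absorbing MDP with $z^\circ_h=V^{P^\circ}_h(s)$. Its value is $V^\circ:=V^{P^\circ}$.

Write $p=P_j$, $p'=P'_j$, $V'=V^{P'}$ and $n=n_k(j)$. Let $\hat p$ be the empirical distribution of row $j$. We decompose

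$$
(p'-p)V'_h=(p'-\hat p)V'_h+(\hat p-p)V^\circ_h+(\hat p-p)(V'_h-V^\circ_h). \tag{2}
$$

Bernstein's inequality bounds the first term when we regard $P'$ as the truth. It bounds the second when we regard $P^\circ$ as the truth.

For the third term, put $\Delta=\max_h\|V'_h-V^\circ_h\|_\infty$. An $\ell_1$ bound would give $\Delta\sqrt{S/n}$. Chaining over $\mathcal Z$ gives $\sqrt{H\Delta/n}$ instead, up to logarithms and a term of order $H/n$. In turn, $\Delta$ is at most the error accumulated over the visits to row $j$. Solving these two inequalities together gives our main estimate.

**Lemma 4.6.** Fix $k$ and $j$. Let $e_h=(p'-p)(r+V'_{h+1})$ and $\lambda=\iota/n$. With probability at least $1-2me^{-3\iota}$, either $n=0$, or for all $h\le H$,

$$
|e_h|\lesssim\big(\sigma_p(V'_{h+1})+\sqrt H\big)\sqrt\lambda+H^2\iota\lambda, \tag{3}
$$

$$
|e_h|\lesssim\sqrt{H\big(\sigma_p(V'_{h+1})+1\big)\lambda}+H\iota\lambda. \tag{4}
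$$

**Remark 4.7.** A plain net over $\mathcal Z$ leads to a regret bound of order $H^{3/2}\sqrt{SAK}$. Chaining alone gives (4), and hence $H^{5/4}\sqrt{SAK}$. Centering the chain at the singleton gives (3), and hence the optimal $H\sqrt{SAK}$.

## 5 New settings: time-inhomogeneous and average-reward MDPs

In a time-inhomogeneous MDP the rows are triples $(h,s,a)$, and Assumption 2.1 refers to these rows. Changing a row at step $h$ does not change the values at step $h+1$, so the third term of (2) vanishes.

**Theorem 5.1 (Time-inhomogeneous PSRL).** Under Assumption 2.1, $\mathrm{BR}(K)\lesssim\iota\sqrt{H^3SAK}$ for every $K\ge1$.

Next consider a single trajectory of $T\ge2$ steps. Suppose that, almost surely under the prior, the MDP is weakly communicating and its optimal bias has span at most $B$, where $B\ge1$. Let $g(M)$ be the optimal gain of $M$.

We use discounted planning, as in Xu et al. (2024). Every $L=\lceil\sqrt{BT/(SA)}\rceil$ steps, the learner draws an MDP from the posterior. It then follows that MDP's optimal policy for the discount factor $\gamma=1-1/T$.

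**Theorem 5.2 (Average-reward posterior sampling).** Under Assumption 2.1, for every $T\ge2$,

$$
\mathbb E\Big[Tg(P)-\sum_{t=1}^TR_t\Big]\lesssim\log(3mSAT)\sqrt{BSAT}.
$$

Here the absorbing state has a scalar value, so the one-dimensional net of Agarwal et al. (2020) suffices once Lemma 4.3 is available. Up to logarithms, the two rates equal the minimax rates of Domingues et al. (2021) and Jaksch et al. (2010), respectively. The proofs are in Appendices B and C.

## 6 Conclusion and future works

A factorized posterior provides the independence that absorbing MDPs need and that adaptive exploration removes from the empirical model. Pinning one absorbing MDP at the hybrid then gives the optimal rate for PSRL, with a burn-in linear in $S$. Two limitations remain.

**The horizon in the burn-in.** We do not know whether $H^2SA$ can be lowered to $HSA$. That would make PSRL optimal for every $K$.

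**Beyond independent priors.** Our guarantees are Bayesian and assume that the prior is correct. They give no worst-case bound, and they become uninformative for strongly correlated priors, where $\log m$ is large.

# Appendix

## A Proof of Theorem 4.1

### A.1 Proof of Lemma 4.3

The pairs $(P',\mathcal D_k)$ and $(P,\mathcal D_k)$ have the same law. Averaging the hypothesis over the prior gives the first claim.

For a history $D$, the likelihood factorizes as

$$
\mathbb P_M[\mathcal D_k=D]=c(D)\prod_i\ell_i(M_i;D).
$$

Here $\ell_i$ is the product of the probabilities of the outcomes observed at row $i$. The factor $c(D)$ collects the probabilities of the initial states and of the algorithm's choices. It does not depend on $M$. Put

$$
a_\theta=\int\ell_j\,d\Pi_{\theta,j},\qquad b_\theta=c(D)\prod_{i\ne j}\int\ell_i\,d\Pi_{\theta,i},\qquad Z=\sum_\theta w_\theta a_\theta b_\theta .
$$

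All three are functions of $D$, and $Z(D)=\mathbb P[\mathcal D_k=D]$. Given $D$, component $\theta$ has probability $\alpha_\theta=w_\theta a_\theta b_\theta/Z$, and within it the rows are independent.

Consider the *spliced* independent prior that uses $\Pi_{\theta,j}$ at row $j$ and $\Pi_{\theta',i}$ at every other row. If the same algorithm runs in an MDP drawn from this prior, the history has probability mass function $a_\theta b_{\theta'}$. Let $\beta_{\theta\theta'}(D)\in[0,1]$ be the posterior probability of $\mathcal B$ under this prior. Then, for all $\theta,\theta'$,

$$
\sum_Da_\theta b_{\theta'}=1,\qquad\sum_Da_\theta b_{\theta'}\beta_{\theta\theta'}\le\delta .
$$

Given $D$ and the components $\theta,\theta'$ of $P$ and $P'$, the hybrid has exactly the spliced posterior as its law. Therefore

$$
\mathbb P[(P^\circ,\mathcal D_k)\in\mathcal B]=\sum_{\theta,\theta'}\sum_DZ\alpha_\theta\alpha_{\theta'}\beta_{\theta\theta'} .
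$$

Since $\alpha_\theta\alpha_{\theta'}\le1$,

$$
Z\alpha_\theta\alpha_{\theta'}\le Z\sqrt{\alpha_\theta\alpha_{\theta'}}=\sqrt{w_\theta w_{\theta'}}\,\sqrt{a_\theta b_{\theta'}}\,\sqrt{a_{\theta'}b_\theta}.
$$

By Cauchy–Schwarz and $\beta^2\le\beta$, the sum over $D$ is at most $\sqrt{w_\theta w_{\theta'}\delta}$. The claim follows from $(\sum_\theta\sqrt{w_\theta})^2\le m$. ∎

### A.2 Proof of Lemma 4.4

*Part 1.* We have $V^M_H\ge0=V^M_{H+1}$. The same monotone Bellman operator is applied at every step, so $V^M_h\ge V^M_{h+1}$ for all $h$. Also $V^M_h\le H+1-h$, so $z\in\mathcal Z$. For this $z$, the function $V^M$ satisfies the recursion that defines $W^z$.

*Part 2.* Backward induction gives $0\le W^z_h\le H+1-h$ and

$$
\|W^z_h-W^{\tilde z}_h\|_\infty\le\max\big\{|z_h-\tilde z_h|,\ \|W^z_{h+1}-W^{\tilde z}_{h+1}\|_\infty\big\}.
$$

*Part 3.* Let $\eta=2^{-i}H$, and group the sequences by $(\lfloor z_h/\eta\rfloor)_h$. By monotonicity, this rounded sequence is determined by the counts $\#\{h\le H:z_h\ge l\eta\}$ for $l=1,\dots,2^i$. Each count lies in $\{0,\dots,H\}$. ∎

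### A.3 Typical histories

Fix $M$ and $j$, and let $q=M_j$. Call a history *typical for $M$* if $n=0$, or if the following hold for all $h\le H$ and $z\in\mathcal Z$, with fixed and sufficiently large universal constants.

- **(T1)** $|(\hat p-q)r|\lesssim\sqrt\lambda$.
- **(T2)** For $v=V^M_h$,
$$
|(\hat p-q)v|\lesssim\min\{\sigma_q(v),\sigma_{\hat p}(v)\}\sqrt\lambda+H\lambda,\qquad \sigma_{\hat p}(v)\lesssim\sigma_q(v)+H\sqrt\lambda .
$$
- **(T3)** For each $f\in\{W^z_h-V^M_h,\ W^z_h,\ |W^z_h-qW^z_h|\}$,
$$
|(\hat p-q)f|\lesssim\sqrt{H\sigma_q(f)\lambda}+H\iota\lambda .
$$

For $h=H+1$, all functions in (T2) and (T3) are zero, so these bounds hold trivially.

Under $\mathbb P_M$, generate the outcomes of row $j$ in advance as an i.i.d. sequence, and reveal one at each visit. Then $\hat p$ is the empirical distribution of a prefix of this sequence.

For a fixed prefix length and a fixed $h$, Lemma D.1 gives (T1) and (T2). Lemma D.2 gives (T3), because each of its three families meets the entropy condition by Lemma 4.4. Each statement fails with probability at most $e^{-10\iota}$. A union bound over $n\le HK$ and $h\le H$ shows that $\mathcal D_k$ is typical for $M$ except with $\mathbb P_M$-probability $e^{-6\iota}$.

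By Lemma 4.3, with probability at least $1-2me^{-3\iota}$, the history is typical for both $P'$ and $P^\circ$.

### A.4 Proof of Lemma 4.6

Work on the event just described, with $n\ge1$. By Lemma 4.4, $V'=W^{z'}$ for some $z'\in\mathcal Z$. The two MDPs share the family $\{W^z\}$, so (T3) for $P^\circ$ applies to $V'$.

**Step 1: the error in terms of $\Delta$.** Fix $h$, and suppress the subscript $h+1$ on values. By (T1) for both MDPs, $|(p'-p)r|\lesssim\sqrt\lambda$. By (T2) and (T3) for $P^\circ$,

$$
|(\hat p-p)V'|\lesssim\sigma_p(V^\circ)\sqrt\lambda+\sqrt{H\Delta\lambda}+H\iota\lambda .
$$

By (T2) for $P'$,

$$
|(p'-\hat p)V'|\lesssim\sigma_{\hat p}(V')\sqrt\lambda+H\lambda. \tag{5}
$$

By (T2) for $P^\circ$,

$$
\sigma_{\hat p}(V')\le\sigma_{\hat p}(V^\circ)+\Delta\lesssim\sigma_p(V^\circ)+H\sqrt\lambda+\Delta .
$$

Since $\Delta\le H$, we have $\Delta\sqrt\lambda\le\sqrt{H\Delta\lambda}$. Combining these bounds,

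$$
|e_h|\lesssim\big(\sigma_p(V^\circ_{h+1})+1\big)\sqrt\lambda+\sqrt{H\Delta\lambda}+H\iota\lambda. \tag{6}
$$

**Step 2: $\Delta$ in terms of the error.** For every row $i$,

$$
P'_i(r+V'_{h+1})=P^\circ_i(r+V'_{h+1})+e_h\mathbf 1\{i=j\}.
$$

Thus $V'$ is the optimal value of $P^\circ$ after the number $e_h$ is added to the reward of row $j$ at step $h$. Consequently,

$$
\Delta\le\max_{\pi,t,x}\ \mathbb E^{P^\circ,\pi}\Big[\sum_{h=t}^H\mathbf 1\{(s_h,a_h)=j\}\,|e_h|\ \Big|\ s_t=x\Big].
$$

Insert (6), and apply Cauchy–Schwarz and Lemma D.3 to the standard deviations. This gives

$$
\Delta\lesssim\sqrt{H^3\lambda}+\sqrt{H^3\lambda\Delta}+H^2\iota\lambda .
$$

Solving for $\Delta$,

$$
\Delta\lesssim\sqrt{H^3\lambda}+H^3\iota\lambda\lesssim1+H^3\iota\lambda. \tag{7}
$$

**Step 3: substituting back.** By (7), $\sqrt{H\Delta\lambda}\lesssim\sqrt{H\lambda}+H^2\iota\lambda$. Also

$$
\sigma_p(V^\circ)\sqrt\lambda\le\sigma_p(V')\sqrt\lambda+\sqrt{H\Delta\lambda}.
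$$

Inserting both bounds in (6) proves (3).

**Step 4: the bound without the singleton.** Let $\sigma=\sigma_p(V')$. By (T3) for $P^\circ$,

$$
|(\hat p-p)V'|\lesssim\sqrt{H\sigma\lambda}+H\iota\lambda .
$$

The function $f=|V'-pV'|$ has $pf\le\sigma$ and $\sigma_p(f)\le\sigma$. So (T3) also gives $\hat pf\lesssim\sigma+H\iota\lambda$, and hence

$$
\sigma_{\hat p}(V')^2\le\hat pf^2\le H\,\hat pf\lesssim H\sigma+H^2\iota\lambda .
$$

Inserting this in (5) and adding the reward error proves (4). ∎

### A.5 Summing over episodes

This step uses the standard count-doubling and total-variance arguments (Jaksch et al., 2010; Azar et al., 2017).

**Counts.** Let $j^k_h$ be the row played at step $h$ of episode $k$. Let $N^k_h$ be the number of earlier visits to that row, including those in the current episode. Let $\tau_k$ be the first $h$ with $N^k_h\ge2n_k(j^k_h)$, or $H+1$ if there is none.

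If $\tau_k\le H$, then $n_{k+1}(j)+1\ge2(n_k(j)+1)$ for some row $j$. So at most $SA\log_2(HK+1)$ episodes have $\tau_k\le H$.

For $h<\tau_k$, we have $n_k(j^k_h)\ge(N^k_h+1)/2>0$. Write $\sum'$ for the sum over all $k$ and all $h<\tau_k$, and put $\lambda^k_h=\iota/n_k(j^k_h)$. Summing a harmonic series for each row gives

$$
\sum\nolimits'\lambda^k_h\lesssim SA\,\iota^2. \tag{8}
$$

Write $V^k=V^{P^k}$, and define

$$
e^k_h=(P^k-P)_{j^k_h}(r+V^k_{h+1}),\qquad \sigma^k_h=\sigma_{P_{j^k_h}}(V^k_{h+1}),
$$

$$
\mathcal E=\mathbb E\sum\nolimits'|e^k_h|,\qquad\mathcal V=\mathbb E\sum\nolimits'(\sigma^k_h)^2 .
$$

**Regret.** Let $\mathcal F^k_h$ be generated by $P$, $P^k$ and the history through the action at step $(k,h)$. The event $\{h<\tau_k\}$ belongs to $\mathcal F^k_h$. Because the action is greedy,

$$
V^k_h(s^k_h)=e^k_h+\mathbb E\big[R^k_h+V^k_{h+1}(s^k_{h+1})\mid\mathcal F^k_h\big]. \tag{9}
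$$

Sum (9) over $h<\tau_k$ and take expectations. Rewards are nonnegative, and $V^k_{\tau_k}\le H\mathbf 1\{\tau_k\le H\}$. Also $\mathbb EV^k_1(s^k_1)=\mathbb EV^P_1(s^k_1)$. Hence

$$
\mathrm{BR}(K)\le\mathcal E+HSA\log_2(HK+1). \tag{10}
$$

**Variance.** By (9), $V^k_h(s^k_h)-P_{j^k_h}V^k_{h+1}\le1+|e^k_h|$. Both terms on the left lie in $[0,H]$, so

$$
(\sigma^k_h)^2\le\mathbb E\big[V^k_{h+1}(s^k_{h+1})^2\mid\mathcal F^k_h\big]-V^k_h(s^k_h)^2+2H(1+|e^k_h|).
$$

Telescoping within each episode gives

$$
\mathcal V\le3H^2K+2H\mathcal E. \tag{11}
$$

**First bound.** We always have $|e^k_h|\le H$. So the episodes in which Lemma 4.6 fails for some row contribute at most $2mSAKH^2e^{-3\iota}\le1$ to $\mathcal E$. In the other episodes, apply (3). By Cauchy–Schwarz, (8) and (11),

$$
\mathcal E\lesssim\iota\sqrt{SA(\mathcal V+H^2K)}+\iota^3H^2SA\lesssim\iota H\sqrt{SAK}+\iota\sqrt{HSA\,\mathcal E}+\iota^3H^2SA .
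$$

Solving for $\mathcal E$ and using (10) proves the first bound.

**Second bound.** Apply (4) instead. Since $\mathbb E\sum'\sigma^k_h\le\sqrt{HK\mathcal V}$,

$$
\mathcal E\lesssim\iota\sqrt{HSA\big(\sqrt{HK\mathcal V}+HK\big)}+\iota^3HSA .
$$

Put $x=\mathcal E/(HK)$ and $U=\iota H^{5/4}\sqrt{SAK}+\iota^3HSA$. By (11), $\mathcal V\le3H^2K(1+x)$, so $\mathcal E\lesssim U(1+x)$. It follows that

$$
\min\{\mathcal E,HK\}\le\frac{2\mathcal E}{1+x}\lesssim U .
$$

Together with (10) and $\mathrm{BR}(K)\le HK$, this gives $\mathrm{BR}(K)\lesssim\min\{HK,U\}$. Finally, $\min\{HK,\iota^3HSA\}\le\iota^{3/2}H\sqrt{SAK}$, which proves the second bound. ∎

## B Proof of Theorem 5.1

Lemma 4.3 holds unchanged for rows $j=(h,s,a)$. Define typical histories using only (T1) and (T2). For a row at step $h$, we have $V'_{h+1}=V^\circ_{h+1}$. Step 1 of Section A.4 then gives

$$
|e_h|\lesssim\big(\sigma_p(V'_{h+1})+1\big)\sqrt\lambda+H\lambda .
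$$

Repeat Section A.5 with $HSA$ rows in place of $SA$. Failures contribute at most $2mSAKH^3e^{-3\iota}\le1$, and (11) still holds. Thus

$$
\mathcal E\lesssim\iota\sqrt{HSA(H^2K+H\mathcal E)}+\iota^2H^2SA .
$$

It follows that $\mathrm{BR}(K)\lesssim\iota\sqrt{H^3SAK}+\iota^2H^2SA$. To finish, use $\mathrm{BR}(K)\le HK$ and $\min\{HK,\iota^2H^2SA\}\le\iota\sqrt{H^3SAK}$. ∎

## C Proof of Theorem 5.2

In this appendix, $\iota=\log(3mSAT)$. If $T<BSA$, the trivial bound $T$ suffices. Otherwise $B\le L\le T$, and there are at most $2T/L$ blocks.

We use Lemma 2 of Wei et al. (2020): in a weakly communicating MDP with optimal bias span at most $B$, the optimal $\gamma$-discounted value $V$ satisfies

$$
\operatorname{span}(V)\le2B,\qquad\|g-(1-\gamma)V\|_\infty\le(1-\gamma)B. \tag{12}
$$

**One row.** Fix $M$ and $j=(s,a)$. For $z\in[0,T]$, let $W^z$ be the unique solution of

$$
W^z(s)=z,\qquad W^z(x)=\max_bM_{x,b}(r+\gamma W^z)\quad(x\ne s).
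$$

By contraction, $W^z$ is $1$-Lipschitz in $z$. It equals the optimal discounted value of $M$ when $z$ is that value at $s$.

Take the grid of spacing $1/T$ in $[0,T]$. Call a history typical for $M$ if (T1) holds, and if (T2) holds with $B$ in place of $H$ for every grid function $W^z$ of span at most $4B$. As in Section A.3, this fails with $\mathbb P_M$-probability at most $e^{-6\iota}$. Lemma 4.3 applies at the start of each block, because blocks start at deterministic times.

Let $V'$ be the discounted value of the sample $P'$. By (12), it lies within $1/T\le\lambda$ of one of these grid functions, which $P'$ and $P^\circ$ share. If the history is typical for both MDPs, then passing through $\hat p$ as in (5) gives

$$
|(p'-p)(r+V')|\lesssim\big(\sigma_p(V')+1\big)\sqrt\lambda+B\lambda. \tag{13}
$$

The left side never exceeds $1+2B\le3T$. So failures contribute at most $6mSAT^2e^{-3\iota}\le1$ in total.

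**Summation.** Stop each block by the rule of Section A.5. Define $\mathcal E$ and $\mathcal V$ accordingly, with $e_t=(P'-P)_{j_t}(r+V')$. The Bellman equation reads

$$
V'(s_t)=P_{j_t}(r+V')+e_t-(1-\gamma)P'_{j_t}V'. \tag{14}
$$

By (12), this implies

$$
g(P')-P_{j_t}r\le e_t+P_{j_t}V'-V'(s_t)+B/T .
$$

Telescoping costs at most $2B$ per block. At most $SA\log_2(T+1)$ blocks stop early, and each costs at most $L$ after stopping. Since $\mathbb Eg(P')=\mathbb Eg(P)$ and block lengths are deterministic, the regret is at most

$$
\mathcal E+4BT/L+B+LSA\log_2(T+1)\lesssim\mathcal E+\iota\sqrt{BSAT}.
$$

By (14), $V'(s_t)-P_{j_t}V'\le1+|e_t|$. Apply the argument for (11) to $V'-\min V'$, which lies in $[0,2B]$. This gives

$$
\mathcal V\le8B^2T/L+4B(T+\mathcal E)\lesssim BT+B\mathcal E .
$$

By (13) and (8), $\mathcal E\lesssim\iota\sqrt{SA(BT+B\mathcal E)}+\iota^2BSA$. Hence the regret is $\lesssim\iota\sqrt{BSAT}+\iota^2BSA$. It is also at most $T$, and $\min\{T,\iota^2BSA\}\le\iota\sqrt{BSAT}$. ∎

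## D Assisting lemmas

In Lemmas D.1 and D.2, $\hat p$ is the empirical distribution of $n$ independent draws from $q$.

**Lemma D.1 (Bernstein's inequality).** Let $f$ be a fixed function with values in an interval of length $b$, and let $x\ge1$. With probability at least $1-4e^{-x}$,

$$
|(\hat p-q)f|\lesssim\min\{\sigma_q(f),\sigma_{\hat p}(f)\}\sqrt{x/n}+bx/n,\qquad\sigma_{\hat p}(f)\lesssim\sigma_q(f)+b\sqrt{x/n}.
$$

*Proof.* The claim is trivial if $x>n$, so assume $x\le n$. Apply the classical Bernstein inequality to $f$ and to $u=(f-qf)^2$, noting that $\sigma_q(u)\le b\sigma_q(f)$. This gives the first bound with $\sigma_q(f)$. It also gives

$$
((\hat p-q)f)^2\lesssim b^2x/n,\qquad|(\hat p-q)u|\le\tfrac12\sigma_q(f)^2+O(b^2x/n).
$$

Since $\sigma_{\hat p}(f)^2=\hat pu-((\hat p-q)f)^2$, each of the two standard deviations is at most a constant times the other, plus $O(b\sqrt{x/n})$. ∎

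The next lemma is a standard form of Dudley's chaining, localized by variance.

**Lemma D.2 (Chaining).** Let $\mathcal G$ be a fixed family of functions $\mathcal Y\to[-H,H]$, and let $\eta_i=2^{-i}H$. Suppose that for each $i\ge0$, the family splits into at most $\exp(2^i\iota)$ parts of sup-norm diameter at most $2\eta_i$. If $n\le HK$, then with probability at least $1-e^{-10\iota}$, every $f\in\mathcal G$ satisfies

$$
|(\hat p-q)f|\lesssim\sqrt{\frac{H\sigma_q(f)\iota}{n}}+\frac{H\iota^2}{n}.
$$

*Proof.* Let $I=\lceil\log_2n\rceil\lesssim\iota$. Fix $\sigma\in\{\eta_0,\dots,\eta_I\}$, and let $\mathcal G_\sigma=\{f\in\mathcal G:\sigma_q(f)\le\sigma\}$. At each level $i$, choose one representative in $\mathcal G_\sigma$ from every part that meets it. For $f\in\mathcal G_\sigma$, let $f_i$ be its representative at level $i$, and set $f_{-1}=0$.

The link $d_i=f_i-f_{i-1}$ satisfies $\|d_i\|_\infty\le6\eta_i$ and $\sigma_q(d_i)\le\min\{6\eta_i,2\sigma\}$. There are at most $\exp(2^{i+1}\iota)$ links at level $i$. Apply Lemma D.1 with $x=C2^i\iota$ for a large constant $C$, and take a union bound over links, levels and $\sigma$. With the stated probability, all links satisfy

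$$
|(\hat p-q)d_i|\lesssim\min\{\eta_i,\sigma\}\sqrt{2^i\iota/n}+H\iota/n .
$$

The coefficients decay geometrically on both sides of $\eta_i=\sigma$, so

$$
\sum_i\min\{\eta_i,\sigma\}2^{i/2}=\sqrt H\sum_i\min\{\sqrt{\eta_i},\ \sigma/\sqrt{\eta_i}\}\lesssim\sqrt{H\sigma}.
$$

Also $\|f-f_I\|_\infty\le2H/n$. Summing over $i\le I$ gives $|(\hat p-q)f|\lesssim\sqrt{H\sigma\iota/n}+H\iota^2/n$.

For a general $f\in\mathcal G$, take the smallest grid value $\sigma\ge\sigma_q(f)$. It satisfies $\sigma\le2\sigma_q(f)+H/n$, which proves the claim. ∎

**Lemma D.3 (Total variance).** For every MDP $M$, policy $\pi$, step $t$ and state $x$,

$$
\mathbb E^{M,\pi}\Big[\sum_{h=t}^H\sigma_{M_{s_h,a_h}}(V^M_{h+1})^2\ \Big|\ s_t=x\Big]\le2H^2 .
$$

*Proof.* Put $v_h=V^M_h(s_h)$ and $\mu_h=M_{s_h,a_h}V^M_{h+1}$. Optimality and nonnegative rewards give $0\le\mu_h\le v_h\le H$ for any action. Since $v_{H+1}=0$, the left side equals

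$$
\sum_h\mathbb E[v_{h+1}^2-\mu_h^2]\le\sum_h\mathbb E[v_h^2-\mu_h^2]\le2H\sum_h\mathbb E[v_h-v_{h+1}]\le2H^2.
$$

∎
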